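# On Wasserstein correlations determined by conditionally independent copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee's rank correlation is both an averaged optimal transport cost and a functional of the Markov product, the law of two conditionally independent copies of the response. We determine all Wasserstein correlations that share this property. The response takes values in an arbitrary Polish space, and the cost is nonnegative, continuous, suitably integrable, and zero exactly on the diagonal. For symmetric costs, the only examples are Chatterjee's coefficient and its circular version. We also treat any finite number of copies. If finitely many copies determine a Wasserstein correlation, then every compact connected subset of the support of the response is a point, an arc or a circle. This excludes every response in dimension at least two whose support has an interior point. For compact supports, we classify the costs completely for every number of copies.

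**Keywords** Chatterjee's rank correlation; conditional comonotonicity; conditional independence; Markov product; optimal transport; Wasserstein correlation

## 1 Introduction and main results

A measure of functional dependence assigns to a response $Y$ and a predictor $X$ a number in $[0,1]$. This number is $0$ exactly under independence and $1$ exactly when $Y$ is a function of $X$. Two constructions of such measures have been particularly successful.

The first draws copies $Y_1,Y_2$ from $P^{Y|X}$, conditionally independent given $X$, and records how close they are. For $Y$ uniform on $[0,1]$, Chatterjee's rank correlation [8, 10] is

$$\xi(Y,X)=1-3\,\mathbb E|Y_1-Y_2|; \tag{1}$$

see [12]. For $Y$ uniform on the circle $\mathbb T=\mathbb R/\mathbb Z$, Majumdar [17] introduced

$$\xi^\circ(Y,X)=1-6\,\mathbb E\big[d(Y_1,Y_2)(1-d(Y_1,Y_2))\big]. \tag{2}$$

Throughout, $d$ denotes the arc distance on $\mathbb T$ or the usual distance on $\mathbb R$. Representations of this kind lead to simple estimators, since the response at a nearest neighbor can stand in for the second copy [5, 15].

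The second construction averages the cost of transporting $P^{Y|X}$ to $P^Y$. It gives the Wasserstein correlations [2, 7, 20], which are available on general spaces.

Ansari [1] shows that, on the line, Wasserstein correlations with convex costs and several other dependence measures are functionals of the upper product transform $\mathcal T(C)=C\vee\Pi$, which models conditional comonotonicity. He concludes that the link between $\xi$ and conditional independence is exceptional. This conclusion rests on a comparison of known measures. It leaves open whether other costs or other response spaces give measures with both structures. In this paper, we settle this question by a classification.

### 1.1 The order of a Wasserstein correlation

We call $(S,\nu,c)$ *admissible* if the following conditions hold.

- $S$ is a Polish space with at least two points, and $\nu$ is a probability measure with support $S$.
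- The cost $c\colon S^2\to[0,\infty)$ is continuous, and $c(y,u)=0$ if and only if $y=u$.
- $c(y,u)\le\varphi(y)+\varphi(u)$ for some continuous $\varphi\in L^1(\nu)$.

Let $W(P)=\mathcal W_c(P,\nu)$ be the infimum of $\int c\,\mathrm d\pi$ over all couplings $\pi$ of $P$ and $\nu$. For $Y\sim\nu$ and a real random variable $X$, the *Wasserstein correlation* and the *$k$-fold Markov product* are

$$\overrightarrow{\mathcal W}_c(Y,X)=\frac{\mathbb E\,W(P^{Y|X})}{\iint c\,\mathrm d\nu\,\mathrm d\nu},\qquad M_k(Y,X)=\mathbb E\big[(P^{Y|X})^{\otimes k}\big].$$

Thus $M_k$ is the law of $k$ conditionally independent copies of $Y$. If $(Y,X)$ has a copula $C$ as its distribution function, then $M_2$ corresponds to the Markov product $C*C$ in the notation of [1].

**Definition 1.1.** We say that $\overrightarrow{\mathcal W}_c$ has *order at most $k$* if, for all $Y,Y'\sim\nu$,

$$M_k(Y,X)=M_k(Y',X')\quad\text{implies}\quad\overrightarrow{\mathcal W}_c(Y,X)=\overrightarrow{\mathcal W}_c(Y',X').$$

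It has *finite order* if this holds for some $k\in\mathbb N$.

The dependence on $M_k$ is not required to be linear or continuous, and the cost may be tailored to $\nu$.

### 1.2 A characterization of Chatterjee's rank correlation

Our first main result concerns the ordinary Markov product.

**Theorem 1.2.** *Let $(S,\nu,c)$ be admissible.*

*(i) $\overrightarrow{\mathcal W}_c$ has order at most $2$ if and only if*

$$c(y,u)=\alpha(y)+\beta(u)+\gamma\,d(g(y),r(u))^2,\qquad y,u\in S. \tag{3}$$

*Here $\alpha,\beta$ are real functions, $\gamma>0$, and $g,r\colon S\to K$ are continuous injections with $K=\mathbb R$ or $K=\mathbb T$, such that $r$ maps $\nu$ to the uniform law on $[0,1]$ or on $\mathbb T$, respectively.*

*(ii) If $c$ is symmetric, then $\overrightarrow{\mathcal W}_c$ has order at most $2$ if and only if $c(y,u)=\gamma\,d(r(y),r(u))^2$ for such $\gamma$ and $r$. In this case,*

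$$\overrightarrow{\mathcal W}_c(Y,X)=\xi(r(Y),X)\ \text{ if }K=\mathbb R,\qquad \overrightarrow{\mathcal W}_c(Y,X)=\xi^\circ(r(Y),X)\ \text{ if }K=\mathbb T.$$

The assumptions mention no ordering of $S$. The one-dimensional structure, the rank transform $r$ and the quadratic cost are all conclusions.

### 1.3 More than two copies

One might expect further copies to give access to higher dimensions. Our second main result shows that they do not.

**Theorem 1.3.** *Let $(S,\nu,c)$ be admissible.*

*(i) If $\overrightarrow{\mathcal W}_c$ has finite order, then every compact connected subset of $S$ with more than one point is homeomorphic to $[0,1]$ or to $\mathbb T$.*

*(ii) Let $S$ be compact and $k\ge2$. Then $\overrightarrow{\mathcal W}_c$ has order at most $k$ if and only if one of the following holds.*

- *(A) There is a homeomorphism $r\colon S\to[0,1]$ that maps $\nu$ to the uniform law and has the following property. Whenever $r(y)<r(z)$, the difference $c(y,u)-c(z,u)$ is a polynomial in $r(u)$ of degree at most $k-1$ that is strictly increasing on $[0,1]$.*
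- *(B) The cost has the form (3) with $K=\mathbb T$.*

In case (A), the cost is submodular on the rank scale. The conditionally comonotone coupling is then optimal, so $\overrightarrow{\mathcal W}_c$ is a linear functional of the upper product transform. In case (B), two copies already suffice. Hence, on the circle, additional copies yield nothing new.

**Corollary 1.4.** *Let $(S,\nu,c)$ be admissible.*

*(i) If $S\subseteq\mathbb R^n$, $n\ge2$, has an interior point, then $\overrightarrow{\mathcal W}_c$ does not have finite order.*

*(ii) If $c$ is a metric, as in [20], then $\overrightarrow{\mathcal W}_c$ does not have finite order.*

*(iii) Let $\nu$ be uniform on $S=[0,1]$, and let $c(y,u)=h(u-y)$ with $h\colon\mathbb R\to\mathbb R$ convex, as in [1]. Then $\overrightarrow{\mathcal W}_c$ has order at most $k$ if and only if $h$ is a polynomial of degree at most $k$ on $[-1,1]$.*

**Remark 1.5.** (a) In cases (i) and (ii) of the corollary, no statistic whose limit is a function of some $M_k$ is consistent for $\overrightarrow{\mathcal W}_c$ in all models with $Y\sim\nu$. This rules out the mechanism behind Chatterjee's estimator for any fixed number of neighbors. It does not affect estimators based on growing bins, as in [3, 20].

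(b) The necessity statements use only that $W$ is a polynomial of degree at most $k$ on finitely supported laws. They therefore also apply whenever $\mathcal W_c(P,\nu)$ has an unbiased estimator from $k$ independent draws from $P$; compare [13]. In particular, for an admissible triple, $\mathcal W_c(\cdot,\nu)$ can be a squared maximum mean discrepancy only if $c$ has the form (3).

### 1.4 Related work

The sufficiency in Theorem 1.2 rests on known formulas. The squared quadratic Wasserstein distance to the uniform law is the Cramér–von Mises functional on the interval and Watson's functional on the circle; see [6, 9] for the latter transport problem. Our contribution is the necessity, which, to the best of our knowledge, is new. Kernel measures [15] are functionals of $M_2$ on general spaces, so the restriction to dimension one comes from combining this property with optimal transport.

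The duality in Section 2.2 is standard for random utility models; see [11, 14]. In that literature, Jaffe and Weyl [16] exclude linear choice probabilities under regularity assumptions on the utilities, and Armstrong and Vickers [4] characterize the demand systems that arise from discrete choice. We borrow from these works the idea that choice probabilities are constrained by being multivariate distribution functions. Here the utilities may have singular laws, and the polynomial may have any degree. The two quadratic models that survive correspond to Hotelling's line and Salop's circle.

### 1.5 Structure of the paper

Section 2 reduces finite order to a polynomial property and proves the key fact that a point added to a finite set has at most two neighbors. Section 3 treats degree two. Section 4 describes the connected subsets of $S$, and Section 5 classifies the costs on compact spaces. The results of Section 1 are proved in Section 6, and Section 7 concludes.

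## 2 Polynomial transport costs

From now on, $(S,\nu,c)$ is admissible. The letters $A,B$ denote nonempty finite subsets of $S$, and $\Delta_A$ is the simplex of probability measures on $A$. We fix $U\sim\nu$ and write

$$\varepsilon_y=c(y,U),\qquad D_{yz}=\varepsilon_y-\varepsilon_z.$$

By dominated convergence, $y\mapsto\varepsilon_y$ is continuous in $L^1$.

### 2.1 Reduction to finite sets

We say that $W$ has property $(\mathrm P_k)$ if it is a polynomial of degree at most $k$ on every $\Delta_A$. The next lemma uses the familiar device of matching moments.

**Lemma 2.1.** *If $\overrightarrow{\mathcal W}_c$ has order at most $k$, then $(\mathrm P_k)$ holds.*

**Proof.** Let $p^0,\dots,p^{k+1}\in\Delta_A$ be in arithmetic progression. Let $\nu_a$ be $\nu$ conditioned on the open ball of radius $\delta$ around $a$, and put $P_j=\sum_ap^j_a\nu_a$. Then

$$\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}P_j^{\otimes i}=0,\qquad 1\le i\le k.$$

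In particular, the mixture of the $P_j$ with weights $2^{-k}\binom{k+1}j$ over even $j$ equals the one over odd $j$. Call it $\bar P$, and choose $\eta\in(0,1)$ with $\eta\bar P\le\nu$.

Consider a model in which $P^{Y|X}$ equals $P_j$ with probability $\eta2^{-k}\binom{k+1}j$ for even $j$, and equals $(\nu-\eta\bar P)/(1-\eta)$ otherwise. Define a second model in the same way with odd $j$. Both can be realized with $X$ uniform on $[0,1]$. They have response law $\nu$ and the same $M_k$. Therefore $\sum_j(-1)^j\binom{k+1}jW(P_j)=0$.

Gluing couplings gives

$$|W(P_j)-W(p^j)|\le\mathbb E\max_{a\in A}\ \sup_{\operatorname{dist}(y,a)<\delta}|c(y,U)-c(a,U)|,$$

which tends to $0$ as $\delta\to0$ by dominated convergence. So the differences of order $k+1$ of $W$ vanish on $\Delta_A$. Since the $\varepsilon_a$ are integrable, $W$ is continuous on $\Delta_A$. By Fréchet's characterization of polynomials, it is a polynomial of degree at most $k$. ∎

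*In the remainder of this section and in Sections 3–5, we assume $(\mathrm P_k)$.*

For $y\ne z$, the function $c(y,\cdot)-c(z,\cdot)$ is negative at $y$ and positive at $z$. Hence $D_{yz}$ is not constant. Its quantile function $Q_{yz}$ satisfies

$$W(t\delta_y+(1-t)\delta_z)=\mathbb E\varepsilon_z+\int_0^tQ_{yz}(s)\,\mathrm ds. \tag{4}$$

Thus $Q_{yz}$ is a strictly increasing polynomial of degree at most $k-1$ on $(0,1)$. In particular, $D_{yz}$ is bounded and has no atoms, and $S$ is infinite.

For finitely supported $p$, let $\theta_{yz}(p)$ be the derivative of the polynomial $W$ at $p$ in the direction $\delta_y-\delta_z$. It can be computed in any simplex containing $p$, $\delta_y$ and $\delta_z$. It is a polynomial of degree at most $k-1$ on each $\Delta_A$, and $\theta_{xy}+\theta_{yz}=\theta_{xz}$. Moreover,

$$|\theta_{yz}(p)|\le2k^2\,\mathbb E|D_{yz}|. \tag{5}$$

Indeed, $\theta_{yz}(p)$ is the derivative at $0$ of the polynomial $t\mapsto W((1-t)p+t\delta_y)-W((1-t)p+t\delta_z)$. This polynomial is bounded by $\mathbb E|D_{yz}|$ on $[0,1]$, so (5) is Markov's inequality for polynomials.

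### 2.2 Duality

For $v\in\mathbb R^A$, define

$$G_A(v)=\mathbb E\max_{a\in A}(v_a-\varepsilon_a)=\max_{p\in\Delta_A}\big(\langle p,v\rangle-W(p)\big). \tag{6}$$

Both expressions equal the maximum of $\mathbb E[v_Y-c(Y,U)]$ over $A$-valued random variables $Y$. Since ties have probability zero, $G_A$ is continuously differentiable. Its gradient $p^A(v)$ has the entries

$$p^A_a(v)=\mathbb P(D_{ab}\le v_a-v_b\text{ for all }b\in A), \tag{7}$$

and it is the unique maximizer in (6). As $W$ is convex, the optimality conditions read

$$p=p^A(v)\iff v_a-v_b\le\theta_{ab}(p)\ \text{ for all }a,b\in A\text{ with }p_b>0. \tag{8}$$

Let $\Omega_A$ be the open set on which all entries of $p^A$ are positive. By (8), $p^A$ is a homeomorphism from $\Omega_A$ modulo constant vectors onto the relative interior of $\Delta_A$. Its inverse is the polynomial map given by $v_a-v_b=\theta_{ab}(p)$.

Call $v\in\Omega_A$, and also $p^A(v)$, *regular* if the Hessian of $W$ at $p^A(v)$ is nonsingular on the vectors with sum zero. The remaining $v$ form a relatively closed semialgebraic set, which is null by Sard's theorem. At regular points, $p^A$ is analytic. Its Jacobian $L^A=\nabla^2G_A$ inverts that Hessian, so the entries of $L^A$ are rational functions of $p$.

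**Lemma 2.2.** *Let $f\colon\Omega_A\to\mathbb R$ be the sum of a polynomial in $p^A(v)$ and a linear function of $v$, and let $a\in A$. Then either $\partial f/\partial v_a\ne0$ on a dense open subset of $\Omega_A$, or $f$ is constant on every segment in $\Omega_A$ parallel to the unit vector $e_a$.*

In the first case, we say that $f$ *depends on* $a$.

**Proof.** At regular points, $\partial f/\partial v_a$ is a rational function of $p$. If this function is nonzero, the first alternative holds. Otherwise, $f$ is constant on every segment parallel to $e_a$ that contains only finitely many nonregular points. Such segments are dense by Fubini's theorem, because a semialgebraic null subset of a line is finite. Continuity of $f$ gives the second alternative. ∎

By (7), the weights $w_{ab}=-L^A_{ab}$, $a\ne b$, are nonnegative, and $L^A$ is the graph Laplacian with these weights. Let $\Lambda_A$ be the graph on $A$ whose edges are the pairs with $w_{ab}\not\equiv0$. Since $L^A$ has rank $|A|-1$, the graph $\Lambda_A$ is connected.

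### 2.3 A new point has at most two neighbors

For $y\in S$ and $v\in\mathbb R^A$, put

$$m_y^A(v)=\operatorname{ess\,inf}\Big(\varepsilon_y+\max_{a\in A}(v_a-\varepsilon_a)\Big). \tag{9}$$

This function is finite, continuous and increasing, and $m_y^A(v+t\mathbf 1)=m_y^A(v)+t$. For $y\notin A$, it is the level above which $y$ receives mass: $p_y^{A\cup\{y\}}(v,t)=0$ if and only if $t\le m_y^A(v)$. Comparing with (8), we obtain

$$m_y^A(v)=v_a+\theta_{ya}(p^A(v)),\qquad v\in\Omega_A,\ a\in A. \tag{10}$$

For $y\in A$, both sides of (10) equal $v_y$.

We define the set of *neighbors* $N_A(y)$ as the set of all $a\in A$ on which $m_y^A$ depends. It is nonempty, and $N_A(a)=\{a\}$ for $a\in A$.

**Lemma 2.3.** *Let $l\in A\setminus N_A(y)$ and $A'=A\setminus\{l\}$. Then $m_y^A(v)=m_y^{A'}(v|_{A'})$ on the closure of $\Omega_A$, and $N_{A'}(y)=N_A(y)$.*

**Proof.** Let $v\in\Omega_A$ and $v'=v|_{A'}$. Lowering $v_l$ does not decrease the other masses. Hence $v'\in\Omega_{A'}$, and $(v',t)\in\Omega_A$ for $m_l^{A'}(v')<t\le v_l$. The function $m_y^A$ is constant on this segment. At its lower end, $l$ can almost surely be omitted from the maximum in (9). This proves the identity.

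Every $v'\in\Omega_{A'}$ arises in this way, by taking $v_l$ slightly above $m_l^{A'}(v')$. So the projection $\Omega_A\to\Omega_{A'}$ is open and onto, and the two functions depend on the same points. ∎

The following proposition is the main tool of the paper.

**Proposition 2.4 (Two neighbors).** *For all $A$ and $y\in S$, the following statements hold.*

*(i) $|N_A(y)|\le2$.*

*(ii) If $N_A(y)=\{i,j\}$ with $i\neq j$, then $j\in N_{A\setminus\{i\}}(i)$.*

**Proof.** (i) We may assume $y\notin A$. Write $m=m_y^A$, $N=N_A(y)$ and $n=|N|$, and consider the events

$$E(v)=\Big\{\varepsilon_y+\max_{a\in A}(v_a-\varepsilon_a)<0\Big\}.$$

We have $E(v)\cap E(v')=E(\max(v,v'))$ with the componentwise maximum, and $E(v)$ is null if $m(v)\ge0$.

Choose a regular point $v^*$ with $m(v^*)=0$, a cube $\mathcal V\subset\Omega_A$ of regular points around it, and $\lambda>0$ such that $\partial m/\partial v_a\ge\lambda$ on $\mathcal V$ for all $a\in N$. After shrinking $\mathcal V$, all points of $A$ have positive mass under $p'=p^{A\cup\{y\}}(v,0)$ for $v\in\mathcal V$.

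Suppose that $v\in\mathcal V$ and $m(v)=-s<0$, and put $p=p^A(v)$. By (8) and (10), $\theta_{ya}(p')-\theta_{ya}(p)=s$ for $a\in A$. Since $p'_a\le p_a$ on $A$, we also have $\|p'-p\|_1=2\,\mathbb P(E(v))$. The polynomial $\theta_{ya}$ is Lipschitz on $\Delta_{A\cup\{y\}}$. Hence $\mathbb P(E(v))\ge\kappa s$, with $\kappa>0$ independent of $v$ and $s$.

Fix $a_0\in N$. Let the coordinates in $N\setminus\{a_0\}$ run through a grid of mesh $s/\lambda$ in a small fixed neighborhood of $v^*$. Keep the coordinates outside $N$ fixed, and solve $m(v)=-s$ for $v_{a_0}$ by the implicit function theorem. For small $s$, this gives a set $Z_s$ of at least $\kappa's^{1-n}$ points, all in a fixed smaller cube inside $\mathcal V$.

For distinct $v,v'\in Z_s$, possibly after swapping them, some $a\in N$ satisfies $v'_a\ge v_a+s/\lambda$. Therefore $m(\max(v,v'))\ge0$, and the events $E(v)$, $v\in Z_s$, are almost surely disjoint. It follows that

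$$1\ge\mathbb P\Big(\bigcup_{v\in Z_s}E(v)\Big)\ge\kappa\kappa's^{2-n}. \tag{11}$$

Letting $s\to0$ gives $n\le2$.

(ii) Put $A'=A\setminus\{i\}$ and $\mu=m_y^{\{i,j\}}$, and suppose that $j\notin N_{A'}(i)$. For $v\in\Omega_{A'}$, the vector $(v,m_i^{A'}(v))$ lies in the closure of $\Omega_A$ and gives no mass to $i$. Repeated use of Lemma 2.3 yields

$$m_y^{A'}(v)=\mu\big(m_i^{A'}(v),v_j\big),\qquad v\in\Omega_{A'}, \tag{12}$$

and shows that $\mu$ depends on both $i$ and $j$.

The partial derivatives of $\mu$ are nonzero rational functions on the segment $\Delta_{\{i,j\}}$. So on the closure of $\Omega_{\{i,j\}}$, they exist and are positive except for finitely many values of the difference of the two arguments. In (12), these values can be avoided by moving $v_j$, because $m_i^{A'}$ does not depend on $j$. The chain rule gives $N_{A'}(y)\supseteq N_{A'}(i)\cup\{j\}$.

By (i), it follows that $N_{A'}(i)=\{l\}$ and $N_{A'}(y)=\{l,j\}$ for some $l\ne j$. By Lemma 2.3, $m_i^{A'}(v)=v_l+d_0$ on $\Omega_{A'}$, where $d_0=\operatorname{ess\,inf}D_{il}$.

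Apply the construction from (i) to $y$ and $A'$, with $n=2$. For $v\in Z_s$, we have $m_y^{A'}(v+(s/\lambda)e_l)\ge0$. By (12) and (9), this means that almost surely

$$\max\big\{\varepsilon_y+v_l+d_0+s/\lambda-\varepsilon_i,\ \ \varepsilon_y+v_j-\varepsilon_j\big\}\ge0.$$

On $E(v)$, the second entry is negative, and so is $\varepsilon_y+v_l-\varepsilon_l$. Hence $D_{il}\le d_0+s/\lambda$ almost surely on $E(v)$. Now (11) gives $\mathbb P(D_{il}\le d_0+s/\lambda)\ge\kappa\kappa'$ for all small $s$. So $D_{il}$ has an atom at $d_0$, a contradiction. ∎

**Remark 2.5.** For $k=2$, the joint distribution function of $(D_{ya})_{a\in A}$ is locally the positive part of an affine function. Part (i) then reflects the classical fact that the lower Fréchet bound is not a copula in dimension three or higher.

## 3 Quadratic transport costs

We first recall the two basic examples. Let $Z,Z'$ be independent with law $P$, and let $\mathcal U$ denote a uniform law. On $\mathbb R$, for $P$ with finite second moment, and on $\mathbb T$, respectively, we have

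$$\begin{aligned}\mathcal W_{d^2}(P,\mathcal U[0,1])&=\tfrac13+\mathbb E[Z^2-Z]-\tfrac12\mathbb E|Z-Z'|,\\ \mathcal W_{d^2}(P,\mathcal U(\mathbb T))&=\tfrac1{12}-\tfrac12\mathbb E\big[d(Z,Z')(1-d(Z,Z'))\big].\end{aligned} \tag{13}$$

Indeed, let $F^{-1}$ be the quantile function of $P$, where $\mathbb T$ is identified with $[0,1)$, and let $V$ be uniform on $[0,1]$. The first cost equals $\mathbb E(F^{-1}(V)-V)^2$. The second equals $\operatorname{Var}(F^{-1}(V)-V)$; see [6, Proposition 1]. Both formulas then follow from $\operatorname{Cov}(F^{-1}(V),V)=\frac14\mathbb E|Z-Z'|$.

**Proposition 3.1.** *If $(\mathrm P_2)$ holds, then $c$ has the form (3).*

**Proof.** *Step 1: Each $\Lambda_A$ is a path or a cycle.* The Hessian of $W$ on $\Delta_A$ is constant, and so are the weights. On $\Omega_A$, we thus have $p_y^A(v)=\text{const}+\sum_{a\neq y}w_{ya}(v_y-v_a)$. Lowering $v_y$ until this mass vanishes shows that, on $\Omega_{A\setminus\{y\}}$,

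$$m_y^{A\setminus\{y\}}(v)=\text{const}+\frac{\sum_{a\ne y}w_{ya}v_a}{\sum_{a\ne y}w_{ya}}.$$

By Proposition 2.4(i), all degrees in the connected graph $\Lambda_A$ are at most two.

*Step 2: Construction of $g$.* Let $\varrho(y,z)$ be the second derivative of $W$ in the direction $\delta_y-\delta_z$. Then

$$W(p)=\sum_ap_a\mathbb E\varepsilon_a-\frac14\sum_{a,b}\varrho(a,b)p_ap_b. \tag{14}$$

Since $L^A$ inverts the Hessian, $\varrho$ restricted to $A$ is the effective resistance of the network $\Lambda_A$ with conductances $w_{ab}$. By the series and parallel laws, there are $\gamma>0$ and an injection $g$ of $A$ into $\mathbb R$ (for a path) or into $\mathbb T$ (for a cycle) such that, respectively,

$$\varrho(y,z)=2\gamma\,d\qquad\text{or}\qquad\varrho(y,z)=2\gamma\,d(1-d),\qquad\text{where }d=d(g(y),g(z)). \tag{15}$$

We claim that a single $\gamma$ and a single $g$ work on all of $S$. If every $\Lambda_A$ is a path, take $\gamma=1/2$ and fix the images of two points. This determines all other images consistently.

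Otherwise, take three points of a cycle, and let $x_1,x_2,x_3>0$ be the lengths of the arcs between their images. The slacks in the three triangle inequalities for $\varrho$ are $4\gamma x_1x_2$, $4\gamma x_1x_3$ and $4\gamma x_2x_3$. They are positive, so $\Lambda_A$ is a cycle for every $A$ containing these points. Together with $x_1+x_2+x_3=1$, they determine $\gamma$ and the $x_i$. A point of $\mathbb T$ is determined by its distances to three distinct points, and the claim follows.

By (4), $D_{yz}$ is uniform on an interval of length $\varrho(y,z)$. Hence $\varrho(y,z)\le4\,\mathbb E|D_{yz}|$, and $g$ is continuous.

*Step 3: Construction of $r$.* Let $K_0$ be $[0,1]$ in the first case and $\mathbb T$ in the second, and let $V$ be uniform on $K_0$. Put $\tilde c(y,x)=\alpha(y)+\gamma d(g(y),x)^2$, where the continuous function $\alpha$ is chosen so that $\mathbb E\tilde c(y,V)=\mathbb E\varepsilon_y$.

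By (13)–(15), transport to the law of $V$ with cost $\tilde c$ gives the same function $W$ on every $\Delta_A$. By (6), it gives the same $G_A$, and by (7), the same joint laws of cost differences. Thus, for a dense sequence $y_0,y_1,\dots$ in $S$, the continuous maps

$$\Xi(u)=\big(c(y_i,u)-c(y_0,u)\big)_{i\ge1},\qquad\Psi(x)=\big(\tilde c(y_i,x)-\tilde c(y_0,x)\big)_{i\ge1}$$

satisfy $\Xi(U)\stackrel{\mathrm d}=\Psi(V)$.

For $x\ne x'$, the function $d(\cdot,x)^2-d(\cdot,x')^2$ takes each value at most twice. Hence $\Psi$ is injective, and so it is a homeomorphism onto the compact set $\Psi(K_0)$. As $\nu$ has full support, $\Xi(S)\subseteq\Psi(K_0)$.

The map $r=\Psi^{-1}\circ\Xi$ is continuous, and $r(U)$ is uniform. With $\beta(u)=c(y_0,u)-\tilde c(y_0,r(u))$, equation (3) holds for all $y_i$, and then for all $y$ by continuity. Finally, $r$ is injective because $c(y,\cdot)-c(z,\cdot)$ takes different values at $y$ and $z$. ∎

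**Proposition 3.2.** *If $(\mathrm P_2)$ holds and $c$ is symmetric, then $c(y,u)=\gamma\,d(r(y),r(u))^2$ for some $\gamma$ and $r$ as in Theorem 1.2.*

**Proof.** Start from (3). By symmetry, $c(U,y)-c(U,z)=D_{yz}$. Hence, for distinct $x,x'\in r(S)$, the variable

$$d(g(U),x)^2-d(g(U),x')^2 \tag{16}$$

is uniform on a nondegenerate interval. In particular, $g(U)$ has no atoms.

If $K=\mathbb R$, then $g(U)$ is uniform on an interval. An increasing affine change of $g$ alters only $\alpha$, $\beta$ and $\gamma$, so we may assume that this interval is $[0,1]$.

If $K=\mathbb T$, divide (16) by $2(x'-x)$ and let $x'\to x$ within the dense set $r(S)$. We find that the representative of $g(U)-x$ in $(-\frac12,\frac12)$ is uniform on an interval, for every $x\in r(S)$. So $g(U)$ is uniform on an arc. If this arc had length less than one, any $x$ whose antipode lies in its interior would give a representative with disconnected support. Thus $g(U)$ is uniform on $\mathbb T$.

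In both cases, $g(U)$ and $r(U)$ have the same law. So there are $Y',U'\sim\nu$ with $g(Y')=r(U')$. The functions $\alpha$ and $\beta$ are $\nu$-integrable by (3), and

$$0\le\mathbb Ec(Y',U')=\mathbb Ec(U,U)-\gamma\,\mathbb Ed(g(U),r(U))^2=-\gamma\,\mathbb Ed(g(U),r(U))^2.$$

Hence $g=r$. Now $c(y,y)=0$ gives $\beta=-\alpha$, and symmetry forces $\alpha$ to be constant. ∎

## 4 Connected subsets of the response space

We return to general $k$. Let $S_0\subseteq S$ be compact and connected, with more than one point. For $A\subset S_0$ and $a\in A$, put

$$O_a=\{y\in S_0\mid a\in N_A(y)\}.$$

A point $y$ lies in $O_a$ exactly when $m_y^A$ takes different values at the ends of some segment in $\Omega_A$ parallel to $e_a$. By (5) and (10), this is an open condition on $y$. Thus the sets $O_a$ form an open cover of $S_0$, and $O_a\cap A=\{a\}$.

Let $\Gamma_A$ be the graph on $A$ that joins $i\ne j$ if $O_i\cap O_j\ne\emptyset$, that is, if $N_A(y)=\{i,j\}$ for some $y\in S_0$. It is connected because $S_0$ is connected. By Proposition 2.4, the vertices adjacent to $i$ lie in $N_{A\setminus\{i\}}(i)$, so there are at most two of them. Therefore $\Gamma_A$ is a path or a cycle.

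For $y\in S_0\setminus A$, Lemma 2.3 and Proposition 2.4 give two rules.

- (R1) Every edge of $\Gamma_{A\cup\{y\}}$ that does not contain $y$ is an edge of $\Gamma_A$.
- (R2) The vertices adjacent to $y$ in $\Gamma_{A\cup\{y\}}$ lie in $N_A(y)$. If there are two, they make up $N_A(y)$ and form an edge of $\Gamma_A$.

In particular, if $\Gamma_B$ is a cycle, then so is $\Gamma_A$ for every $A\subseteq B$ with $|A|\ge3$.

We use two classical facts about a compact connected metric space with more than one point; see [18, Chapters VI and IX]. It is homeomorphic to $\mathbb T$ if removing any two points disconnects it. It is homeomorphic to $[0,1]$ if all but at most two of its points are cut points.

**Proposition 4.1.** *If $\Gamma_A$ is a cycle for all $A\subset S_0$ with $|A|\ge3$, then $S_0$ is homeomorphic to $\mathbb T$, and $\Gamma_A$ joins consecutive points of $A$. Otherwise, $S_0$ is homeomorphic to $[0,1]$.*

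**Proof.** Suppose first that all these graphs are cycles. By (R2), $N_A(y)$ is an edge of $\Gamma_A$ for every $y\in S_0\setminus A$.

Let $a\ne b$, and take a third point $x$. Since $\Gamma_{\{a,b,x\}}$ is a triangle, some $x'$ has $N_{\{a,b,x\}}(x')=\{a,b\}$. For $A=\{a,b,x,x'\}$, the cycle $\Gamma_A$ runs through $a,x',b,x$ in this order. Each of its edges contains exactly one of $x$ and $x'$. Hence $S_0\setminus\{a,b\}$ is the disjoint union of the nonempty open sets $O_x$ and $O_{x'}$. So $S_0$ is a circle.

For general $A$, the sets $O_i\cap O_j$ belonging to the edges of $\Gamma_A$ partition $S_0\setminus A$ into $|A|$ nonempty open sets. These must be its $|A|$ arcs. The endpoints of the arc $O_i\cap O_j$ are $i$ and $j$, because $O_a$ is a neighborhood of $a$ that misses this arc for $a\ne i,j$.

Now suppose that $\Gamma_{A_0}$ is a path for some $A_0$ with $|A_0|\ge3$. Then $\Gamma_A$ is a path for every $A\supseteq A_0$. Given three distinct points of $S_0$, choose such an $A$ containing them. One of them, say $x$, is an inner vertex of $\Gamma_A$.

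Let $O^-$ and $O^+$ be the unions of the sets $O_a$ over the vertices on either side of $x$. They are open, nonempty and disjoint, and they do not contain $x$. Any other point $y$ outside $O^-\cup O^+$ would satisfy $y\notin A$ and $N_A(y)=\{x\}$. By (R2), $y$ would then be an end of the path $\Gamma_{A\cup\{y\}}$, adjacent to $x$. By (R1), deleting $y$ would leave the path $\Gamma_A$, with $x$ as an end. This is a contradiction, so $x$ is a cut point. Thus at most two points of $S_0$ are not cut points. ∎

## 5 Compact response spaces

In this section, $S$ is compact. We first show that mass is exchanged only between consecutive points.

**Lemma 5.1.** *The space $S$ is connected. With $S_0=S$, every edge of $\Lambda_A$ is an edge of $\Gamma_A$.*

**Proof.** Fix $\delta>0$. By compactness, there is $\kappa>0$ such that $c(y,u)<\kappa$ implies $\operatorname{dist}(y,u)<\delta/2$. Let $B$ be so dense that $\min_{a\in B}c(a,u)<\kappa/2$ for all $u$.

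If $\|v\|_\infty<\kappa/4$, every maximizer $a\in B$ of $v_a-c(a,u)$ lies within $\delta/2$ of $u$. On this cube, therefore, changing $v_b$ does not affect $p_a^B$ when $\operatorname{dist}(a,b)\ge\delta$. Moreover, $0\in\Omega_B$, because $c$ vanishes only on the diagonal and $\nu$ has full support. By Lemma 2.2, all edges of $\Lambda_B$ have length less than $\delta$. Since $\Lambda_B$ is connected for all sufficiently dense $B$, and $\delta$ is arbitrary, the compact space $S$ is connected.

Next, let $B=B'\cup\{z\}$ be arbitrary with $z\notin B'$. We claim that an edge $\{a,b\}$ of $\Lambda_{B'}$ is an edge of $\Lambda_B$ or equals $N_{B'}(z)$. Suppose that neither holds. As $|N_{B'}(z)|\le2$, we may assume $b\notin N_{B'}(z)$.

On a compact segment in $\Omega_{B'}$ parallel to $e_b$, the function $m_z^{B'}$ has a constant value $t$. For small $s>0$, the points $(v,t+s)$ over this segment lie in $\Omega_B$, and $p_a^B$ is constant on them. Letting $s\downarrow0$ shows that $p_a^{B'}$ is constant on the segment. This contradicts the choice of $\{a,b\}$ and proves the claim.

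Given $A$, choose $B\supseteq A$ so dense that no edge of $\Lambda_B$ joins two points of $A$. Remove the points of $B\setminus A$ one at a time. By the claim, every edge of $\Lambda_A$ equals $N_{B'}(z)$ for some $z$ and some $B'\supseteq A$. By Lemma 2.3, it equals $N_A(z)$. ∎

Hence each $\Lambda_A$ is a path or a cycle. The next two propositions cover all possibilities.

**Proposition 5.2 (The interval).** *If every finite subset of $S$ is contained in some $A$ for which $\Lambda_A$ is a path, then condition (A) of Theorem 1.3 holds.*

**Proof.** Enumerate such a set along the path as $a_1,\dots,a_n$. Put $t_i=p_{a_1}+\dots+p_{a_i}$, and write $\theta_i,D_i,Q_i,w_i$ for the quantities belonging to the pair $(a_i,a_{i+1})$.

At regular points, $\mathrm dp=L^A\mathrm dv$ reads $\mathrm dt_i=w_i\,\mathrm d\theta_i$ with $w_i\ne0$. So in the affine coordinates $t_1,\dots,t_{n-1}$, the polynomial $\theta_i$ is a function of $t_i$ alone. By (4), this function is $Q_i$. Evaluating $\theta_{a_1a_n}=\sum_i\theta_i$ at $t\delta_{a_1}+(1-t)\delta_{a_n}$ gives $Q_{a_1a_n}=\sum_iQ_i$.

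Let $V=Q_{a_1a_n}^{-1}(D_{a_1a_n})$, which is uniform on $[0,1]$. Since $D_{a_1a_n}=\sum_iD_i$, we have

$$\sum_i\mathbb E[D_i\mathbf 1_{\{V\le t\}}]=\sum_i\int_0^tQ_i(s)\,\mathrm ds.$$

Each term on the left is at least the corresponding term on the right, with equality only if $\{V\le t\}=\{D_i\le Q_i(t)\}$ almost surely. Therefore $D_i=Q_i(V)$ almost surely. So for all $y\ne z$ in $A$, the variable $D_{yz}$ is a strictly monotone polynomial in $V$ of degree at most $k-1$.

Fix $y_0\ne z_0$, and define the continuous map $r(u)=Q_{y_0z_0}^{-1}(c(y_0,u)-c(z_0,u))$. For every $A$ as above that contains $y_0$ and $z_0$, the variable $r(U)$ equals $V$ or $1-V$. Hence, for all $y\ne z$, the difference $c(y,u)-c(z,u)$ is a strictly monotone polynomial in $r(u)$ of degree at most $k-1$. This holds for $\nu$-almost all $u$, and then for all $u$ by continuity.

The difference is negative at $u=y$ and positive at $u=z$. So $r$ is injective, and the polynomial is increasing if $r(y)<r(z)$. Finally, $r(S)$ is compact and has full Lebesgue measure, so $r$ is a homeomorphism onto $[0,1]$. ∎

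**Proposition 5.3 (The circle).** *Suppose that there is $A_0$ such that $\Lambda_A$ is a cycle for all $A\supseteq A_0$. Then $S$ is homeomorphic to $\mathbb T$, and $(\mathrm P_2)$ holds.*

**Proof.** We may assume $|A_0|\ge4$. By Lemma 5.1, $\Lambda_A=\Gamma_A$ for $A\supseteq A_0$, so $\Gamma_A$ is a cycle whenever $|A|\ge3$. By Proposition 4.1, $S$ is a circle, and the edges are the arcs between consecutive points. From now on, let $A\supseteq A_0$.

*Step 1: Coordinates along the edges.* Orient $S$. For an arc $J$ from $y$ to $z$, let $\partial_J$ be the derivative with respect to $p$ in the direction $\delta_y-\delta_z$, and put $\theta_J=\partial_JW$. For an edge $J$ of $\Lambda_A$, define the rational functions $R_J=1/w_{yz}$ and $R=\sum_JR_J$, and the form $\omega_J=\mathrm d\theta_J/R_J$. We work on the dense open set of regular points at which all edge weights are positive.

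The relation $\mathrm dp=L^A\mathrm dv$ says that $\mathrm dp_y=\omega_J-\omega_{J'}$, where $J$ starts and $J'$ ends at $y$. Further, $\sum_JR_J\omega_J=0$ because $\sum_J\theta_J=0$. Solving these equations gives, for all edges $I$ and $J$,

$$\omega_J(\partial_I)=\mathbf 1_{\{I=J\}}-R_I/R. \tag{17}$$

Since $|A|\ge4$, no vertex $l$ is adjacent to both ends $y,z$ of an edge $J$. So $\partial^3G_A/\partial v_l\partial v_y\partial v_z=0$ for $l\ne y,z$, and $w_{yz}$ is locally a function of $v_y-v_z=\theta_J$. Locally, therefore,

$$\omega_J=\mathrm dx_J,\qquad\theta_J=\Phi_J(x_J),\qquad R_J=\Phi_J'(x_J)$$

for analytic functions $x_J$ and $\Phi_J$. Put $\theta_J^{(j)}=\Phi_J^{(j)}(x_J)$. By (17), for any edge $I\ne J$,

$$\theta_J^{(j+1)}=-\frac R{R_I}\,\partial_I\theta_J^{(j)},\qquad\partial_J\theta_J^{(j)}=\Big(1-\frac{R_J}R\Big)\theta_J^{(j+1)}. \tag{18}$$

The first identity shows that each $\theta_J^{(j)}$ is a globally defined rational function on $\Delta_A$.

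*Step 2: For $0\le j\le k$, the function $\theta_J^{(j)}$ is a polynomial of degree at most $k-1-j$.* For $j=k$, this means that it vanishes. We use induction on $j$, simultaneously for all $A\supseteq A_0$ and all edges. The case $j=0$ is clear.

Fix $A$, an edge $J$, and three other edges $I,I',I''$. Write $H_{II'}=\partial_I\partial_{I'}W$. By (17), $H_{II}=R_I(1-R_I/R)$, and $H_{II'}=-R_IR_{I'}/R$ for distinct edges. Hence

$$\mathcal D:=-\frac R{R_I}\,\partial_I=\Big(\frac{H_{II}H_{I'I''}}{H_{II'}H_{II''}}-1\Big)\partial_I.$$

Subdivide $J$ into arcs $J_1,\dots,J_n$, and let $B\supseteq A$ be the enlarged set. The arcs $I,I',I''$ are still edges, so the same formula defines $\mathcal D$ on $\Delta_B$. This operator is tangent to the face $\Delta_A$, and its denominator does not vanish identically there.

On $\Delta_B$, we have $\theta_J=\sum_i\theta_{J_i}$ and $\theta_{J_i}^{(j)}=\mathcal D^j\theta_{J_i}$. The ratios $R_{J_i}/R$, computed for $B$, are nonnegative with sum at most one. So the second identity in (18) gives

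$$\Big|\mathcal D^{j+1}\theta_J-\sum_i\partial_{J_i}\theta_{J_i}^{(j)}\Big|\le\max_i\big|\mathcal D^{j+1}\theta_{J_i}\big|. \tag{19}$$

By the induction hypothesis for $B$, the sum in (19) is a polynomial of degree at most $k-2-j$. By continuity, (19) holds at all points of $\Delta_A$ where $H_{II'}H_{II''}\ne0$.

Let the mesh of the subdivision tend to zero. By (5), the polynomials $\theta_{J_i}$ tend to zero on $\Delta_A$, uniformly in $i$. Their degrees are bounded, so their derivatives along $\Delta_A$ tend to zero as well. Hence the right-hand side of (19) tends to zero at each of these points. On a dense open subset of $\Delta_A$, the function $\theta_J^{(j+1)}=\mathcal D^{j+1}\theta_J$ is thus a pointwise limit of polynomials of degree at most $k-2-j$. It is therefore such a polynomial.

*Step 3: Every $\Phi_J$ is affine.* Work on a small ball on which all $x_J$ and $\Phi_J$ are defined. By Step 2, each $\Phi_J$ is a polynomial. Suppose that some $\Phi_I$ has degree $q\ge2$.

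Then $\theta_I^{(q-1)}$ is a nonconstant affine function of $x_I$, so $x_I$ is a polynomial in $p$. For consecutive edges, $x_J-x_{J'}=p_y+\text{const}$. Hence all $x_J$ are polynomials, and together they determine $p$. All identities between these polynomials extend to the complex affine hull of $\Delta_A$.

By (17),

$$\Phi_J'(x_J)=R_J=R\,(1-\partial_Jx_J). \tag{20}$$

On the complex zero set of the polynomial $R$, each $x_J$ is therefore a root of the nonzero polynomial $\Phi_J'$. So this zero set is finite. As there are $|A|-1\ge2$ variables, $R$ is constant. For $J=I$, the left-hand side of (20) has degree at least $\deg x_I\ge1$, while the right-hand side has degree less than $\deg x_I$. This is a contradiction.

Thus all $R_J$ are constant on the ball. So is the Hessian of $W$, and the polynomial $W$ has degree at most two on $\Delta_A$. Every finite set is contained in such an $A$, which proves $(\mathrm P_2)$. ∎

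## 6 Proofs of Section 1

**Proof of Theorem 1.2.** Necessity follows from Lemma 2.1 and Propositions 3.1 and 3.2.

Conversely, assume (3), and let $P$ satisfy $\int\varphi\,\mathrm dP<\infty$, as $P^{Y|X}$ does almost surely. By disintegration, every coupling of the images of $P$ and $\nu$ under $g$ and $r$ lifts to a coupling of $P$ and $\nu$. If $K=\mathbb T$, then (13) expresses $W(P)$ as the integral of a fixed function against $P^{\otimes2}$.

If $K=\mathbb R$, write $c(y,u)=\tilde\alpha(y)+\tilde\beta(u)-2\gamma g(y)r(u)$. Fixing one value of $y$ or two values of $u$ shows that $\tilde\alpha$, $\tilde\beta$ and $g$ are bounded by a multiple of $1+\varphi$. The comonotone coupling of $g$ and $r$ is optimal, and it gives

$$W(P)=\int\tilde\alpha\,\mathrm dP+\int\tilde\beta\,\mathrm d\nu-\gamma\iint\max\{g(y),g(z)\}\,\mathrm dP(y)\,\mathrm dP(z).$$

In both cases, $\mathbb E\,W(P^{Y|X})$ is a functional of $M_2$.

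Finally, let $c=\gamma\,d(r(\cdot),r(\cdot))^2$. The normalizing constant is $\gamma/6$ on the interval and $\gamma/12$ on the circle. Averaging (13) over $X$ then yields (1) and (2) for $r(Y)$. ∎

**Proof of Theorem 1.3.** Part (i) follows from Lemma 2.1 and Proposition 4.1.

For the necessity in (ii), Lemmas 2.1 and 5.1 show that Proposition 5.2 or Proposition 5.3 applies. The former gives (A). The latter gives (3) by Proposition 3.1. Since a circle admits no continuous injection into $\mathbb R$, we then have $K=\mathbb T$, which is (B).

Condition (B) is sufficient by Theorem 1.2. Under (A), identify $S$ with $[0,1]$ through $r$. Then $c(y,u)=c(0,u)+\sum_{j<k}\gamma_j(y)u^j$ with continuous functions $\gamma_j$, and $c$ is submodular. For submodular costs, the comonotone coupling is optimal [19, Theorem 3.1.2]. Hence, for independent $Z_1,\dots,Z_k$ with law $P$ and quantile function $F^{-1}$,

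$$W(P)=\int_0^1c(F^{-1}(u),u)\,\mathrm du=\int_0^1c(0,u)\,\mathrm du+\sum_{j=0}^{k-1}\frac{\mathbb E\gamma_j(\max\{Z_1,\dots,Z_{j+1}\})}{j+1}.$$

So the order is at most $k$. ∎

**Proof of Corollary 1.4.** (i) Apply Theorem 1.3(i) to a closed ball contained in $S$.

(ii) Suppose that $(\mathrm P_k)$ holds. Choose three distinct points $a,b,y$ such that $c(a,b)$ is the largest of their distances, and put $A=\{a,b\}$. By the triangle inequality, continuity and full support,

$$\Omega_A=\{v:|v_a-v_b|<c(a,b)\},\qquad m_y^A(v)=\max\{v_a-c(a,y),\,v_b-c(b,y)\}.$$

Here the infimum in (9) is attained at $u=y$. Since $|c(a,y)-c(b,y)|<c(a,b)$, the derivative $\partial m_y^A/\partial v_a$ equals $0$ on one nonempty open part of $\Omega_A$ and $1$ on another. This contradicts Lemma 2.2. By Lemma 2.1, the order is not finite.

(iii) For $y<z$, the function $u\mapsto h(u-y)-h(u-z)$ is increasing, so it equals $Q_{yz}$ on $(0,1)$. If the order is at most $k$, it is a polynomial of degree at most $k-1$. Divide by $z-y$ and let $z\downarrow y$. This shows that the left derivative of $h$ is a polynomial of degree at most $k-1$ on $(-y,1-y)$ for every $y\in[0,1)$. These intervals overlap and cover $(-1,1)$, which proves necessity.

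Conversely, let $h$ be a polynomial of degree at most $k$ on $[-1,1]$. By admissibility, it is not affine there, so it is strictly convex on $[-1,1]$. Then (A) holds with $r$ the identity. ∎

## 7 Conclusion

Among Wasserstein correlations with admissible symmetric costs, only Chatterjee's rank correlation and its circular version are determined by the Markov product. On compact spaces, more copies add only polynomial costs on an interval, and these give linear functionals of the upper product transform of [1]. If the support of the response contains a ball of dimension at least two, no finite number of copies suffices for any admissible cost.

For noncompact spaces and $k\ge3$, we have obtained the topological restriction of Theorem 1.3(i), but not a list of all costs. We have also not classified the rearranged dependence measures of finite order.
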